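\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\bm{1}}
\newcommand{\CV}{\textup{CV}}
\newcommand{\IS}{\textup{ACV-IS}}
\newcommand{\MF}{\textup{ACV-MF}}
\newcommand{\ha}{\hat{\alpha}}

\title{Control variates with estimated weights: A short proof of the ensemble variance formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-fidelity estimators usually have to learn their control variate weights from samples, and doing so adds variance. Pham and Gorodetsky quantified this loss for ensembles of approximate control variate (ACV) estimators with Gaussian batches. We revisit their main theorem with two aims: (1) to prove it by a short symmetry argument that needs neither the Wishart nor Hotelling's distribution; and (2) to correct its ACV-MF case, where the stated equality is false but holds as an upper bound. For $K$ batches and $M$ low-fidelity models, the loss factor $(K-2)/(K-M-2)$ comes from computing one expectation in two orders. The approximate control variate cases then reduce to the case of known means. All of the original sample-size guarantees follow, and the one for ACV-MF is sharpened to a necessary and sufficient condition.
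\end{abstract}

\noindent{\small\textbf{Keywords.} approximate control variates, ensemble estimators, loss factor, rotational invariance}

\section{Introduction}

This paper gives a short proof of the main theorem of Pham and Gorodetsky~\cite{PG}, together with a correction that its statement requires. The theorem concerns estimating the mean of an expensive model with the help of $M$ cheaper ones. Optimally weighted control variates (CV) multiply the Monte Carlo variance by $1-R^2$, where $R$ is a multiple correlation coefficient. The question is how much of this gain survives when the weights are estimated from the same $K$ batches of samples as the mean.

For Gaussian batches and known low-fidelity means, the answer is the classical loss factor $(K-2)/(K-M-2)$ of Lavenberg, Moeller and Welch~\cite{LW,LMW}. Approximate control variates~\cite{GGEJ} also estimate the low-fidelity means, by evaluating model $i$ on $r_i$ times as many samples as the high-fidelity model. Two ways of sharing these samples are called ACV-IS and ACV-MF. For each of the three schemes $e$, Theorem~4 of~\cite{PG}\footnote{All statements about~\cite{PG} refer to the arXiv version of January 2021.} gives the variance relative to Monte Carlo as
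\begin{equation}
    (1-R_e^2)\left(1+\frac{a(e)M}{K-M-2}\right),\qquad
    a(e)=\begin{cases}
        1 & \text{for CV, and for ACV-IS with } r_i\gg1,\\
        (r-1)/r & \text{for ACV-MF with } r_i=r,
    \end{cases}
    \label{e:PG}
\end{equation}
where $1-R_e^2$ is the ratio attained by the optimal weight. Related results exist in semi-supervised inference. Zhang, Brown and Cai~\cite[Proposition~2]{ZBC} compute the Gaussian risk of an estimator that coincides with the ACV-MF one when the ratios are equal, and Mani et al.~\cite{MXLO} analyze variants with a single control.

The derivations of the loss factor that we know condition on the controls and arrive at a quadratic form in an inverse sample covariance matrix. Averaging this form takes three facts of multivariate analysis: the independence of the sample mean and covariance, the Wishart law of the latter, and either the mean of an inverse Wishart matrix or the law of Hotelling's $T^2$. The argument in~\cite{PG} also carries Hadamard products through the calculation.

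Our derivation of the factor uses none of these. The conditional variance is a constant over $\|P\one\|^2$, where $P$ projects away from the controls. By symmetry, the mean of $\|Pv\|^{-2}$ equals $\kappa\|v\|^{-2}$ for some $\kappa$. Substituting a Gaussian vector for $v$ gives $1/(K-M-2)=\kappa/(K-2)$, so $\kappa$ is the loss factor. From this we obtain
\begin{enumerate}
    \item Theorem~\ref{thm:main}: formula~\eqref{e:PG} for CV; the same formula for ACV-IS, with $r_i\gg1$ made precise as a limit; and the exact variance for ACV-MF;
    \item Corollary~\ref{cor:K}: a number of batches that ensures variance reduction, at most as large as each bound in~\cite[Corollary~4.1]{PG}.
\end{enumerate}
We do not prove the ACV-MF case of~\eqref{e:PG} as an equality, because it is false: the true variance is strictly smaller whenever $R\neq0$.

The argument borrows from earlier work. The projection form of the CV estimator is an instance of the Frisch--Waugh theorem and appears in Portier and Segers~\cite[Eq.~(9)]{PS}. Rotational symmetry in sample space goes back to Fisher and underlies Hotelling's derivation of the $T^2$ law~\cite{Hot}. Exchanging a random subspace for a Gaussian vector is familiar from the theory of random projections~\cite{DG}. The corrected ACV-MF value agrees with~\cite{ZBC}, where its form as a convex combination is observed after both risks have been computed; here that form is the proof. Our contribution is the short route through these ideas, the justification of the ACV-IS limit, and the identification of the error in~\eqref{e:PG}.

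Section~\ref{s:background} defines the estimators and Section~\ref{s:main} states the results. Section~\ref{s:example} gives an example that can be checked by hand, and Section~\ref{s:conclusions} concludes. The appendices contain the complete proofs, which use no result from the works cited above.

\section{Background}
\label{s:background}

This section fixes the notation for the three schemes listed in Table~\ref{tbl:schemes}. Let $Y_0$ be the high-fidelity output and $Y_1,\ldots,Y_M$ the low-fidelity outputs. They are square-integrable functions of a common random input, with means $\mu_0,\ldots,\mu_M$. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm, and $\one$ for the vector of ones in $\reals^K$.

\begin{table}[h]
    \centering
    \begin{tabular}{l l l l l}
    \toprule
    \textbf{Scheme} $e$ & \textbf{Extra sample sets} & $f_i$ & $F^e_{ii}$ & $F^e_{ij}$, $i\neq j$\\
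    \midrule
    CV & none (known means) & $1$ & $1$ & $1$\\
    ACV-IS & disjoint & $1-1/r_i$ & $f_i$ & $f_if_j$\\
    ACV-MF & nested & $1-1/r_i$ & $f_i$ & $\min(f_i,f_j)$\\
    \bottomrule
    \end{tabular}
    \caption{The schemes, with the vector $f$ and the matrix $F^e$ that determine their variances.}
    \label{tbl:schemes}
\end{table}

\subsection{Control variate estimators}

Let $\Q_n(Y_i)$ be the average of $Y_i$ over $n$ independent input samples shared by all models, and let $\bm{\Q}=[\Q_n(Y_1),\ldots,\Q_n(Y_M)]^\T$. Put
\[
    \sigma^2=\Var[\Q_n(Y_0)],\qquad C=\Cov[\bm{\Q},\bm{\Q}],\qquad c=\Cov[\bm{\Q},\Q_n(Y_0)].
\]
We assume that $\sigma^2>0$ and that $C$ is invertible, as the definition of $R$ below requires. For a weight $\alpha\in\reals^M$, the estimator of $\mu_0$ is
\[
    \Q^e(\alpha)=\Q_n(Y_0)+\alpha^\T\Delta^e,\qquad \Delta^e=\bm{\Q}-\bm{\mu}^e.
\]
In the CV scheme $\mu^e_i=\mu_i$. In the ACV schemes $\mu_i^e$ is the average of $Y_i$ over the shared samples and $n(r_i-1)>0$ extra ones.

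If $W_i$ is the average over the extra samples alone, then the $i$th entry of $\Delta^e$ is $f_i(\Q_n(Y_i)-W_i)$. The $W_i$ are independent of the shared samples, so $\Delta^e$ has an invertible covariance matrix. Moreover, $\Cov[W_i,W_j]$ is zero for disjoint sets and $C_{ij}/(\max(r_i,r_j)-1)$ for nested sets. This gives the formula of~\cite{GGEJ}, valid for all three schemes:
\begin{equation}
    V_e(\alpha):=\Var[\Q^e(\alpha)]=\sigma^2+2\alpha^\T(f\circ c)+\alpha^\T(C\circ F^e)\alpha.
    \label{e:V}
\end{equation}
The minimizer is $-(C\circ F^e)^{-1}(f\circ c)$. The minimum is denoted by $(1-R_e^2)\sigma^2$, and $R^2=R^2_{\CV}=c^\T C^{-1}c/\sigma^2$. Since $F^{\IS}-ff^\T$ is diagonal with nonnegative entries, every positive semidefinite matrix $A$ satisfies
\begin{equation}
    \alpha^\T(A\circ F^{\IS})\alpha\;\geq\;(f\circ\alpha)^\T A\,(f\circ\alpha).
    \label{e:IS}
\end{equation}

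\subsection{Control variates with estimated covariance}

Now draw $K$ independent batches, indexed by $j$, and let a bar denote an average over batches. Let $y\in\reals^K$ and $X\in\reals^{K\times M}$ hold the Monte Carlo errors,
\[
    y_j=\Q_n^{(j)}(Y_0)-\mu_0,\qquad X_{ji}=\Q_n^{(j)}(Y_i)-\mu_i,
\]
and set $\bar x=X^\T\one/K$ and $D=X^\T-\bar x\one^\T$, so that $D\one=0$. The sample versions of $C$ and $c$ are $DD^\T/(K-1)$ and $Dy/(K-1)$; neither depends on the means $\mu_i$. Inserting them into the minimizer of~\eqref{e:V} defines the weight and the ensemble estimator of~\cite{PG}:
\begin{equation}
    \ha_e=-\left[(DD^\T)\circ F^e\right]^{-1}\left[f\circ(Dy)\right],\qquad
    \bar\Q^e(\ha_e)=\frac1K\sum_{j=1}^K\Q^e_j(\ha_e)=\mu_0+\bar y+\ha_e^\T\bar\Delta^e.
    \label{e:ensemble}
\end{equation}
The quantity described by~\eqref{e:PG}, as normalized in~\cite[Appendix~F]{PG}, is the variance relative to Monte Carlo on the same $nK$ high-fidelity samples,
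\[
    \gamma_e=\frac{\Var[\bar\Q^e(\ha_e)]}{\sigma^2/K}.
\]

Algorithm~2 of~\cite{PG}, written there for $M=1$, uses a different weight. It is the sample version of $-\Cov[\Delta^e,\Delta^e]^{-1}\Cov[\Delta^e,\Q_n(Y_0)]$, computed directly from the $K$ observed differences. We call it the \emph{regression weight} and treat it as well.

\section{Ensemble ACV estimators}
\label{s:main}

We first state the variances in Theorem~\ref{thm:main}, then the two propositions behind it, and finally the resulting bound on the number of batches.

\begin{theorem}
\label{thm:main}
Suppose that $(\Q_n(Y_0),\bm{\Q},\bm{\mu}^e)$ is jointly Gaussian and $K>M+2$, and put $L=M/(K-M-2)$. In each of the following cases the ensemble estimator is unbiased.
\begin{enumerate}[label=\alph*.]
    \item For $e=\CV$,
    \[
        \gamma_{\CV}=(1-R^2)(1+L).
    \]
    \item For $e=\MF$ with all $r_i=r$, and with $a=(r-1)/r$,
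    \[
        \gamma_e=1-a+a\gamma_{\CV}=(1-R_e^2)(1+aL)-a(1-a)R^2L.
    \]
    \item For $e=\IS$, as $\min_i r_i\to\infty$ with $K$, $n$ and the models fixed,
    \[
        \gamma_e=(1-R_e^2)(1+L)+o(1).
    \]
    \item If the regression weight replaces $\ha_e$, then the variance ratio is exactly $(1-R_e^2)(1+L)$, for either ACV scheme and any ratios $r_i>1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its only distributional computation is the first proposition below. The choice $w=1$ yields the loss factor, and $w=\|y\|^2$ supplies a dominating function for the limit in part~c.

\begin{proposition}
\label{pro:symmetry}
Let $P$ be the orthogonal projection of $\reals^K$ onto the orthogonal complement of the columns of $X$, and let $u=P\one$. Under the hypotheses of Theorem~\ref{thm:main}, for $w=1$ and for $w=\|y\|^2$,
\[
    \E\left[\frac{w}{\|u\|^2}\right]=\frac{K-2}{K-M-2}\cdot\frac{\E[w]}{K}.
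\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:symmetry}.
\end{proof}

The second proposition transfers the result from known to estimated means. It says that reusing the batches has the same effect as taking the weight from an independent pilot run of $K$ batches. The independence behind it is classical, and is used for a similar purpose in~\cite{MXLO}.

\begin{proposition}
\label{pro:pilot}
Under the hypotheses of Theorem~\ref{thm:main}, $(D,Dy)$ is independent of $(\bar y,\bar x,\bar\Delta^e)$. Consequently, if $\E[V_e(\ha_e)]$ or $\E[(\bar\Q^e(\ha_e)-\mu_0)^2]$ is finite, then $\bar\Q^e(\ha_e)$ is unbiased and
\[
    \gamma_e=\E[V_e(\ha_e)]/\sigma^2.
\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:pilot}.
\end{proof}

A single bound on $K$ now serves all three schemes.

\setcounter{theorem}{1}
\begin{corollary}
\label{cor:K}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $R\neq0$ and
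\begin{equation}
    K>\frac{M}{R^2}+2.
    \label{e:K}
\end{equation}
Then $\gamma_e<1$ for CV, for ACV-MF with any common ratio $r>1$, and for ACV-IS once $\min_i r_i$ is sufficiently large. In the first two cases~\eqref{e:K} is also necessary. Each of the bounds of~\cite[Corollary~4.1]{PG},
\[
    B_{\CV}=\frac{M}{R^2}+2,\qquad
    B_{\IS}=\frac{M}{R^2_{\IS}}+2,\qquad
    B_{\MF}=\frac{r-1}{r}\frac{M}{R^2_{\MF}}+\frac Mr+2,
\]
is at least as large as the right-hand side of~\eqref{e:K}.
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:K}.
\end{proof}

\section{Analytical example}
\label{s:example}

The need to amend~\eqref{e:PG} can be seen without Theorem~\ref{thm:main}. Take $M=1$, where the two ACV schemes coincide, and let $Y_1=Y_0$ be standard normal. Then~\eqref{e:ensemble} gives $\ha_e=-1$ almost surely. The ensemble estimator is the plain average of $nrK$ samples, so $\gamma_e=1/r=1-R_e^2$. Estimating the weight costs nothing here, yet~\eqref{e:PG} predicts a positive loss.

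For $K=4$ and $r=2$ the true ratio is $1/2$, while the ACV-MF formula gives $3/4$. Switching to the regression weight does not restore equality, since its ratio is $1$. Nor is perfect correlation the cause: with $R^2=1/2$ and the same $K$ and $r$, part~b gives $1$ and~\eqref{e:PG} gives $9/8$. The example also shows that the ACV-IS formula need not be exact at any finite ratio, which is why part~c is a limit.

The discrepancy arises in~\cite[Appendix~E]{PG}, where $D$ is held fixed after conditioning on the differences $\Delta^e_j$. The matrix $D$ is built from the vectors $\bm{\Q}_j$, and the differences do not determine it. The intermediate formula~\cite[Theorem~1b]{PG} fails on the same example, and Proposition~\ref{pro:pilot} takes its place. The CV formula~\cite[Theorem~1a]{PG} is correct and is recovered at the end of Appendix~\ref{app:main}.

\section{Conclusions}
\label{s:conclusions}

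The variance of an ensemble control variate estimator follows from one projection and the rotational symmetry of Gaussian data. With equal ratios, the ACV-MF variance is a convex combination of this variance and that of Monte Carlo. The ACV-IS variance converges to it as the ratios grow. The sample-size guarantees of Pham and Gorodetsky therefore stand under the assumptions of their theorem, although their ACV-MF formula overstates the variance. For the weight~\eqref{e:ensemble} with general finite ratios, Proposition~\ref{pro:pilot} still expresses the variance as an expectation, but we have not evaluated it in closed form.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{pro:symmetry}}
\label{app:symmetry}

The rows of $[y,X]$ are i.i.d.\ centered Gaussian vectors, so $(Oy,OX)$ has the same law as $(y,X)$ for every orthogonal $K\times K$ matrix $O$. This substitution preserves $w$ and turns $\|Pv\|$ into $\|PO^\T v\|$. Hence $\E[w/\|Pv\|^2]$ depends on $v\neq0$ only through $\|v\|$. By homogeneity,
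\[
    \E\left[\frac{w}{\|Pv\|^2}\right]=\frac{\kappa}{\|v\|^2}\qquad\text{for some }\kappa\in[0,\infty].
\]
Let $g$ be a standard Gaussian vector in $\reals^K$, independent of the data. Since $C$ is invertible, $P$ has rank $K-M$ almost surely, so given the data $\|Pg\|^2$ has the $\chi^2_{K-M}$ law. Compute $\E[w/\|Pg\|^2]$ by conditioning once on $g$ and once on the data. Tonelli's theorem gives
\[
    \kappa\,\E[1/\chi^2_K]=\E[w]\,\E[1/\chi^2_{K-M}].
\]
For $d>2$, polar coordinates and one integration by parts give
\[
    \E[1/\chi^2_d]=\frac{\int_0^\infty t^{d-3}e^{-t^2/2}\,dt}{\int_0^\infty t^{d-1}e^{-t^2/2}\,dt}=\frac1{d-2}.
\]
Thus $\kappa=\E[w](K-2)/(K-M-2)$, and we take $v=\one$.\qed

\section{Proof of Proposition~\ref{pro:pilot}}
\label{app:pilot}

The average of i.i.d.\ Gaussian vectors is uncorrelated with the deviations from it, and hence independent of them. Both $D$ and $Dy=D(y-\bar y\one)$ are functions of these deviations. Therefore, given $\ha_e$, the estimator~\eqref{e:ensemble} has mean $\mu_0$ and variance $V_e(\ha_e)/K$, just as for a fixed weight. Averaging over $\ha_e$ finishes the proof.\qed

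\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The vector $u=P\one$ lies in the span of $\one$ and the columns of $X$, and
\begin{equation}
    u^\T X=0,\qquad u^\T\one=\|u\|^2.
    \label{e:u}
\end{equation}
Almost surely $X$ has rank $M$ and, by Proposition~\ref{pro:symmetry}, $u\neq0$. Then $[\one,X]$ has full column rank and $DD^\T$ is positive definite. Together with~\eqref{e:IS}, this shows that the weights in parts a--c are well defined.

\paragraph{Part a.}
Let $\theta=\bar y+\ha_{\CV}^\T\bar x$ be the error of the estimator. The residual
\[
    y+X\ha_{\CV}-\theta\one=y-\bar y\one+D^\T\ha_{\CV}
\]
is orthogonal to $\one$ and, by~\eqref{e:ensemble}, to the rows of $D$. It is therefore orthogonal to the columns of $X$, and so to $u$. By~\eqref{e:u},
\begin{equation}
    \theta=u^\T y/\|u\|^2.
    \label{e:theta}
\end{equation}
Write $y=XC^{-1}c+\varepsilon$. The Gaussian vector $\varepsilon$ is uncorrelated with $X$, hence independent of it, and has mean zero and covariance $(1-R^2)\sigma^2I$. Since $u^\T y=u^\T\varepsilon$,
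\begin{equation}
    \E[\theta\mid X]=0,\qquad \E[\theta^2\mid X]=(1-R^2)\sigma^2/\|u\|^2.
    \label{e:cond}
\end{equation}
Proposition~\ref{pro:symmetry} with $w=1$ gives the claim, because $(K-2)/(K-M-2)=1+L$.

\paragraph{Part b.}
Every entry of $f$ and $F^e$ equals $a$. This factor cancels in~\eqref{e:ensemble}, so $\ha_e=\ha_{\CV}$, while~\eqref{e:V} reads
\[
    V_e=(1-a)\sigma^2+aV_{\CV}.
\]
Part~a and Proposition~\ref{pro:pilot}, applied to both schemes, give unbiasedness and $\gamma_e=1-a+a\gamma_{\CV}$. Minimizing the same identity gives $R_e^2=aR^2$, so both expressions in part~b equal $1-aR^2+a(1-R^2)L$.

\paragraph{Part c.}
The pair $(y,X)$ does not involve the ratios, so we keep it fixed as they grow. All entries of $f$ and $F^e$ tend to $1$. Hence $R_e^2\to R^2$, the coefficients of $V_e$ tend to those of $V_{\CV}$, and $b:=f\circ\ha_e\to\ha_{\CV}$ almost surely. Since $V_e$ is quadratic, Proposition~\ref{pro:pilot} and part~a reduce the claim to showing that $b$ is square integrable and converges in $L^2$.

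By~\eqref{e:IS} and~\eqref{e:ensemble},
\[
    \|D^\T b\|^2\leq\ha_e^\T\left[(DD^\T)\circ F^e\right]\ha_e=-b^\T Dy\leq\|D^\T b\|\,\|y\|.
\]
By~\eqref{e:u}, $u^\T D^\T b=-\|u\|^2\,\bar x^\T b$. Therefore
\[
    |\bar x^\T b|\leq\|D^\T b\|/\|u\|\leq\|y\|/\|u\|.
\]
The last bound is free of the ratios and is square integrable by Proposition~\ref{pro:symmetry}. Dominated convergence gives $\bar x^\T b\to\bar x^\T\ha_{\CV}$ in $L^2$. Finally, the independence in Proposition~\ref{pro:pilot} yields $\E[(\bar x^\T z)^2]=\E[z^\T Cz]/K$ for $z=b$ and for $z=b-\ha_{\CV}$. As $C$ is positive definite, $b$ is square integrable and tends to $\ha_{\CV}$ in $L^2$.

\paragraph{Part d.}
Proposition~\ref{pro:symmetry} and part~a use only that the rows of $[y,X]$ are i.i.d.\ centered Gaussian vectors and that a row of $X$ has an invertible covariance matrix. Apply them with the rows of $X$ replaced by $(\Delta^e_j)^\T$. Then $\ha_{\CV}$ becomes the regression weight and $R^2$ becomes $R_e^2$.\qed

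\paragraph{Remark.}
Identity~\eqref{e:theta} holds for every $y$, so $u/\|u\|^2=\one/K-D^\T(DD^\T)^{-1}\bar x$. Taking squared lengths gives $\|u\|^{-2}=1/K+\bar x^\T(DD^\T)^{-1}\bar x$. Averaging~\eqref{e:cond} thus also yields~\cite[Theorem~1a]{PG}, which the proof above did not need.

\section{Proof of Corollary~\ref{cor:K}}
\label{app:K}

By Theorem~\ref{thm:main}a,
\[
    \gamma_{\CV}-1=\frac{M-(K-2)R^2}{K-M-2},
\]
which is negative exactly when~\eqref{e:K} holds. Part~b gives $\gamma_{\MF}-1=a(\gamma_{\CV}-1)$ with $a>0$, and part~c gives $\gamma_{\IS}\to\gamma_{\CV}$. This proves the statements on variance reduction.

To compare the bounds, note that $R^2_{\MF}=aR^2$ gives $B_{\MF}=M/R^2+M/r+2$. Also,~\eqref{e:IS} gives $V_{\IS}(\alpha)\geq V_{\CV}(f\circ\alpha)$ for every $\alpha$. Hence $R^2_{\IS}\leq R^2$ and $B_{\IS}\geq M/R^2+2$.\qed

\end{document}
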